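# An Arbitrarily Small Speed Mismatch Can Destroy Synchronization of Boundary-Actuated Semilinear Hyperbolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrante, Casadei, and Prieur gave matrix inequalities under which identical semilinear hyperbolic systems synchronize. We study how far their result extends to agents whose time scales differ by $\varepsilon$. For compatible $\mathcal H_1$ data, approximate synchronization persists for a time of order $\log(1/\varepsilon)$, and this order is optimal. For each network size, we construct a $2\times2$ single-input agent for which the inequalities are feasible on nearly complete graphs, yet every static gain that exponentially synchronizes identical copies fails under almost every mismatch. From a prevalent set of $C^r$ profiles, solutions are bounded, but the agents eventually stay apart by a distance independent of the mismatch. Related bounds hold for linear dynamic couplings, with continuous profiles, and on any connected undirected graph, with a larger agent and a particular gain.

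## I. Introduction

Results on the synchronization of identical agents [2] are useful because they usually tolerate small differences between the agents. In finite dimension, this is the subject of practical synchronization, which bounds the asymptotic error in terms of the mismatch and the coupling; see [3], [4], [5].

For hyperbolic partial differential equations (PDEs), disturbances in networks of wave equations are treated in [6], and output regulation of heterogeneous linear agents in [7]. Ferrante, Casadei, and Prieur [1] give matrix inequalities for the synchronization of identical *semilinear* agents, and name heterogeneous networks as a next step. Such an extension looks plausible. Hyperbolic systems can lose stability under arbitrarily small changes of their speeds [8], [9], but the usual safeguard is a boundary inequality with a diagonal weight, which [1] imposes on the synchronization error.

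On the other hand, transport with nonlinear feedback can produce ever finer oscillations, known as ideal turbulence [10]. Sensitivity to delay mismatch has also been analyzed for one-way coupled chaotic lasers [11]. This suggests an obstruction, but does not prove one. On an undirected graph the mismatch lies inside the feedback loop, where averaging signals with different delays damps fine oscillations. We know of no earlier lower bound that accounts for this damping.

In this paper we show that the damping can be insufficient. The contribution has three parts.

i) Under the inequalities of [1], a time-scale mismatch $\varepsilon$ adds at most $C\varepsilon e^{\omega t}$ to the error estimate for compatible $\mathcal H_1$ data.

ii) The resulting logarithmic horizon is optimal. For each number of nodes there is a $2\times2$ agent, which can be synchronized only on nearly complete graphs, whose error has a lower bound independent of the mismatch. This holds for almost every mismatch, every synchronizing static gain, and one prevalent set of $C^r$ profiles.

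iii) Finite-dimensional linear compensators do not remove the obstruction for prevalent continuous profiles. With a larger agent and a particular gain satisfying the inequalities, it occurs on any connected undirected graph.

Section II collects definitions and tools. Section III proves a lower bound for difference equations. Section IV applies it to hyperbolic systems, and Section V gives an example.

## II. Basic Notions and Preliminaries

*1) Notation.* We write $|\cdot|$ for the Euclidean and induced matrix norms, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the norm of $\mathcal L_2(0,1)$. The corresponding first-order Sobolev space is $\mathcal H_1$. The vectors $e_i$ form the standard basis, $\mathbf 1$ is their sum, and $\operatorname{Var}$ denotes total variation. For an integer $r\ge0$, $\mathcal C^r$ is the Banach space of $C^r$ maps $\phi:[0,1]\to\mathbb R^n$ with $\phi(0)=\phi(1)=0$. Constants $C$ may change from line to line.

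*2) Networks of hyperbolic systems.* Graphs are weighted, undirected, and connected, with $n\ge2$ nodes. The Laplacian is $L=(\ell_{ij})$, and its extreme nonzero eigenvalues are $\underline\lambda\le\overline\lambda$. For $\chi\in(0,1)$, consider

$$
\tau_i\partial_tx_i+S\partial_\chi x_i+Eh(Qx_i)=0,\qquad x_i(t,0)=Hx_i(t,1)+Bu_i(t),\tag{1}
$$

$$
u_i(t)=K\sum_j\ell_{ij}x_j(t,1).\tag{2}
$$

Here $S\succ0$ is diagonal. All increments $\Delta z=z-z'$ and $\Delta h=h(z)-h(z')$ satisfy the cone bound

$$
2\Delta z^\top G_{12}\Delta h+\Delta h^\top G_{22}\Delta h\ge0,\qquad G_{22}\prec0 .
$$

The vector $\tau\in[\frac12,2]^n$ sets the time scales of the agents, and [1] treats $\tau=\mathbf 1$. Solutions are mild solutions, obtained by integration along characteristics. We denote by $d(t)$ the $\mathcal L_2$ distance from $\mathbf x(t)=(x_1(t),\dots,x_n(t))$ to the set $\{x_1=\dots=x_n\}$.

**Definition 1.** The pair $(L,K)$ is *synchronizing* if there are $\kappa,\gamma>0$ such that, for $\tau=\mathbf 1$, all solutions satisfy

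$$
d(t)\le\kappa e^{-\gamma t}d(0).\tag{3}
$$

It is *certified* if there are a diagonal $R\succ0$ and $\mu,\theta>0$ such that

$$
(H+\lambda BK)^\top R(H+\lambda BK)\preceq e^{-\mu}R,\qquad\lambda\in\{\underline\lambda,\overline\lambda\},\tag{4}
$$

$$
\begin{bmatrix}-\mu e^{-\mu\chi}R&-e^{-\mu\chi}S^{-1}RE+\theta Q^\top G_{12}\\ \bullet&\theta G_{22}\end{bmatrix}\prec0,\qquad\chi\in\{0,1\},\tag{5}
$$

where $\bullet$ is determined by symmetry.

Certified pairs are synchronizing [1, Proposition 3].

*3) Typical mismatches and typical data.* For $0<\eta<1$, let

$$
\mathcal T_\eta=\{\tau\in[\tfrac12,2]^n:\ |k\cdot\tau|\ge\eta|k|_\infty^{-n}\ \text{ for all }k\in\mathbb Z^n\setminus\{0\}\}.
$$

In a subcube of side $2\varepsilon$, each $k$ excludes a fraction at most $\eta|k|_\infty^{-n-1}/\varepsilon$. The total excluded fraction is therefore at most $C\eta/\varepsilon$. In particular, almost every $\tau$ belongs to some $\mathcal T_\eta$.

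A Borel subset of a Banach space is *prevalent* if some compactly supported probability measure gives measure one to all its translates. This is the standard substitute for "almost every" in infinite dimension. Prevalent sets are dense, and countable intersections of them are prevalent [12].

*4) Expansion and concentration.* We call the intervals $[k-\frac12,k+\frac12]$, $k\in\mathbb Z$, *laps*. The following form of the Lasota–Yorke inequality [13] is proved in the Appendix.

**Lemma 1.** *Let $F:\mathbb R\to\mathbb R$ be affine on each lap, with slopes of modulus at least $\sigma>0$. If $z$ has probability density $\rho$, then $F(z)$ has a density of variation at most $\frac2\sigma(\operatorname{Var}\rho+1)$.*

We also use McDiarmid's inequality [14]. If $X$ is a function of finitely many independent variables, and changing the $k$th one changes $X$ by at most $c_k$, then

$$
\mathbb P\{X\le\mathbb EX-\delta\}\le\exp\Big(-2\delta^2\Big/\sum_kc_k^2\Big).
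$$

## III. Desynchronization in Difference Equations with Incommensurate Delays

Fix $D>3n$ and set

$$
\sigma=\frac Dn-1>2,\qquad V=\frac9{4(\sigma-2)},\qquad c_*=\frac{\sigma-2}4=\frac{D-3n}{4n}.
$$

Let $T$ be the triangle wave defined by $T(z)=z$ for $|z|\le\frac12$ and $T(z+1)=-T(z)$. It acts componentwise on vectors. We study

$$
v(t)=My(t)+NT(y(t))+w(t),\qquad y_i(t)=v_i(t-\tau_i),\qquad t\ge0,\tag{6}
$$

in $\mathbb R^n$, with input $w$ and history $v_i(-\tau_i\chi)=\phi_i(\chi)$ for $0<\chi\le1$.

**Definition 2.** The pair of matrices $(M,N)$ is *admissible* if $|M|\le1$, $|N|\le D$, and $N_{ii}-|M_{ii}|\ge\sigma$ for all $i$.

We observe the solution through $Z(t,\chi)=(v_i(t_i))_{i=1}^n$, $\chi\in[0,1]$, where

$$
t_i=t-\tau_i\chi\quad\text{(state case)}\qquad\text{or}\qquad t_i=t+\chi-\tau_i\quad\text{(output case)}.
$$

All results of this section hold in both cases. By repeated substitution in (6), $v_i(t_i)$ depends on the input and the history only at times

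$$
t_i-k\cdot\tau,\qquad k\in\mathbb Z_{\ge0}^n,\quad|k|_\infty\le5t,\tag{7}
$$

provided $t\ge2$.

For a bounded Borel function $g$ on $\mathbb R^n$, define

$$
\Gamma(g)=\inf\int g(z)\rho_1(z_1)\cdots\rho_n(z_n)\,dz,
$$

where the infimum is over probability densities with $\operatorname{Var}\rho_i\le V$. Such densities are bounded by $V/2$, so $\mathbb P\{|z_i-z_j|>s\}\ge1-Vs$ for $i\ne j$. Hence $g_{ij}(z)=\min\{(z_i-z_j)^2,V^{-2}\}$ satisfies

$$
\Gamma(g_{ij})\ge\int_0^{1/V}2s(1-Vs)\,ds=\frac{16(\sigma-2)^2}{243}>c_*^2.\tag{8}
$$

We first perturb the history at a single scale. Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to one on $[-\frac12,\frac12]$. With independent variables $\xi_{imc}$ uniform on $[0,1]$, define $\Psi_m$ by

$$
(\Psi_m)_i(\chi)=\sum_{c=1}^{2^m-1}\xi_{imc}\,\psi(2^m\chi-c).
$$

**Proposition 1.** *Fix $t\ge2$, $\tau\in\mathcal T_\eta$, an admissible pair, a Borel input $w$, and $\phi^0\in\mathcal C^0$. Let $\phi=\phi^0+a\Psi_m$, where*

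$$
a(\sigma/2)^{t/2-1}\ge18/V.\tag{9}
$$

*Let $I\subset[0,1]$ be an interval, $g:\mathbb R^n\to[0,1]$ a Borel function, and $\delta>0$. Then, with probability at least $1-\exp(-\delta^22^m/(Ct^{2n}))$,*

$$
\int_Ig(Z(t,\chi))\,d\chi\ge|I|\,\Gamma(g)-\frac{Ct^n}{2^m\eta}-\delta .
$$

*The constant $C$ depends only on $n$.*

*Proof. Step 1: Separation of characteristics.* Let $\nu_i$ be the integer for which $t_i^0=t_i-\nu_i\tau_i\in[-\tau_i,0)$. Then $t/2-1\le\nu_i\le3t$. Put $\chi_i^0=-t_i^0/\tau_i$. Call $\chi$ *good* if:

- (a) $\chi_i^0\in[2^{-m},1-2^{-m}]$ for all $i$;
- (b) $|t_i-k\cdot\tau-t_l^0|\ge3\cdot2^{-m}$ for all $i,l$ and all $k$ as in (7), except when $l=i$ and $k$ is a multiple of $e_i$.

We claim that the remaining $\chi$ have measure at most $Ct^n2^{-m}/\eta$. We may assume $\eta(6t)^{-n}\ge3\cdot2^{-m}$, since otherwise the claim is trivial.

Modulo one, $\chi_i^0$ is affine in $\chi$ with slope of modulus in $[\frac12,2]$. Thus (a) fails on a set of measure at most $C2^{-m}$. The expression in (b) is the modulus of

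$$
\begin{cases}
(\nu_ie_i-k)\cdot\tau,&l=i,\\
((\nu_l+1)e_l-e_i-k)\cdot\tau,&l\ne i,\ \text{output case},\\
(\tau_l-\tau_i)\chi+(\nu_le_l-k)\cdot\tau,&l\ne i,\ \text{state case}.
\end{cases}
$$

In the first two lines, the integer vector is nonzero with entries bounded by $6t$, so (b) follows from $\tau\in\mathcal T_\eta$. In the third line, $|\tau_l-\tau_i|\ge\eta$. Each of the $O(t^n)$ possible integer vectors therefore excludes a set of measure at most $6\cdot2^{-m}/\eta$. This proves the claim.

*Step 2: Conditional independence.* Fix a good $\chi$. By (a), there are $c_i\in\{1,\dots,2^m-1\}$ with $|2^m\chi_i^0-c_i|\le\frac12$. Call $\xi_{imc_i}$ the *seed* of agent $i$, and condition on all variables other than the $n$ seeds. The values $v_i(t_i^0)$ are then independent and uniform on intervals of length $a$. Seed $l$ affects the history only at distance less than $3\cdot2^{-m}$ from $t_l^0$.

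For fixed $i$, put $z_\nu=v_i(t_i-\nu\tau_i)$. Equation (6) gives

$$
z_\nu=M_{ii}z_{\nu+1}+N_{ii}T(z_{\nu+1})+b_\nu,\qquad0\le\nu<\nu_i,\tag{10}
$$

where $b_\nu$ is determined by $w$ and the values $v_j(t_i-\nu\tau_i-\tau_j)$, $j\ne i$. These values involve the history only at times (7) with $k_j\ge1$. By (b), *no $b_\nu$ depends on any seed*.

Consequently, $Z_i=z_0$ is a function of seed $i$ alone, and $Z_1,\dots,Z_n$ are conditionally independent. The maps in (10) have slopes $M_{ii}\pm N_{ii}$, of modulus at least $\sigma$. By Lemma 1 and (9), the conditional density of $Z_i$ has variation at most

$$
\Big(\frac2\sigma\Big)^{\nu_i}\frac2a+\frac2{\sigma-2}\le\frac V9+\frac{8V}9=V.
$$

Thus $\mathbb E\,g(Z(t,\chi))\ge\Gamma(g)$ for every good $\chi$.

*Step 3: Concentration.* Let $X=\int_Ig(Z)\,d\chi$. Steps 1 and 2 give $\mathbb EX\ge|I|\Gamma(g)-Ct^n2^{-m}/\eta$.

Changing one $\xi_{imc}$ changes the history on an interval of length at most $4\cdot2^{-m}$. This changes $Z(t,\chi)$ only if one of the $O(t^n)$ times (7) lies in that interval. Each of these times is affine in $\chi$, with slope of modulus at least $\frac12$. Hence $X$ changes by at most $Ct^n2^{-m}$. There are fewer than $n2^m$ variables, and McDiarmid's inequality finishes the proof. ∎

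The failure probability is small enough to handle all parameters at once.

**Proposition 2.** *Let $g$ be bounded and Lipschitz.*

*(i) Let $r\ge1$, $w=0$, and $\beta=\log(\sigma/2)/(5r+5)$. For integer $s$, let $\mathcal P_s$ consist of all $(t,\tau,M,N)$ with $t\in[s-1,s]$, $\tau\in\mathcal T_{\exp(-\beta s)}$, and $(M,N)$ admissible. For a prevalent set of $\phi\in\mathcal C^r$,*

$$
\liminf_{s\to\infty}\ \inf_{\mathcal P_s}\int_0^1g(Z(t,\chi))\,d\chi\ge\Gamma(g).
$$

*(ii) Fix $\tau\in\mathcal T_\eta$. For integer $t$, let $\mathcal Q_t$ consist of all $(M,N,w)$ such that $(M,N)$ is admissible and both the supremum norm and the Lipschitz constant of $w$ on $[0,t+1]$ are at most $2^{t^2}$. For a prevalent set of $\phi\in\mathcal C^0$,*

$$
\liminf_{t\to\infty}\ \inf_{\mathcal Q_t}\int_0^1g(Z(t,\chi))\,d\chi\ge\Gamma(g).
$$

*Proof.* We may assume $0\le g\le1$. The infima are upper semicontinuous in $\phi$, so the sets in question are Borel.

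Take $a_m=2^{-(r+1)m}$ in (i) and $a_m=m^{-2}$ in (ii). The series $\sum_{m\ge1}a_m\Psi_m$ converges in the relevant space, uniformly in the variables $\xi_{imc}$. Its law therefore has compact support. It suffices to prove each inequality almost surely for $\phi=\phi^0+\sum_ma_m\Psi_m$, with $\phi^0$ arbitrary. We apply Proposition 1 to one level $m$, conditionally on all the others.

*(i)* Let $m$ be the least integer with $2^m\ge e^{2\beta s}$. Then $a_m\ge2^{-r-1}(\sigma/2)^{-2s/5}$, so (9) holds for large $s$. Take $\delta=1/s$. For large $s$ and any given point of $\mathcal P_s$, the integral is at least $\Gamma(g)-2/s$, except with probability at most $\exp(-e^{\beta s})$.

Extend $v_i$ by zero to the left of $-\tau_i$. Since $\phi(0)=\phi(1)=0$, the function $v$ is continuous. All delays are at least $\frac12$, so induction over steps of length $\frac12$ bounds $v$ and its Lipschitz constant on $(-\infty,s+1]$ by $e^{Cs}$.

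Now let $v,v'$ correspond to two triples $(\tau,M,N)$ at distance $\Delta$. Their histories differ by at most $C\Delta$, and for $0\le t'\le s+\frac12$,

$$
\sup_{(-\infty,t'+1/2]}|v-v'|\le C\sup_{(-\infty,t']}|v-v'|+e^{Cs}\Delta .
$$

The integral is thus $e^{Cs}$-Lipschitz on $\mathcal P_s$, with a deterministic $C$. To within $1/s$, its infimum is attained on a deterministic subset of $\mathcal P_s$ with $e^{O(s)}$ points. A union bound and the Borel–Cantelli lemma give (i).

*(ii)* Take $m=t^4$, so that (9) holds for large $t$, and put $\Delta=2^{-t^3}$. Replace $(M,N)$ by a point of a $\Delta$-net of admissible pairs. Round $w$ to a step function with values in $\Delta\mathbb Z^n$ that is constant on the cells of the grid $\Delta\mathbb Z$. By the same induction, now with fixed delays, $v$ changes on $[0,t+1]$ by at most $e^{Ct}2^{t^2}\Delta$, which tends to zero.

Split $[0,1]$ into intervals $I$ of length $\Delta$. As $\chi$ ranges over $I$, the times (7) meet only $O(t^n)$ cells. We may set the rounded input to zero on all other cells without changing $Z$ on $I$. This leaves $2^{O(t^{n+3})}$ deterministic choices of interval, pair, and input.

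Apply Proposition 1 to each choice with $\delta=\Delta^2$. The total failure probability is at most

$$
2^{O(t^{n+3})}\exp\big(-2^{t^4-4t^3}/(Ct^{2n})\big),
$$

which is summable in $t$. Summed over the intervals, the error terms are at most $\Delta+Ct^n2^{t^3-t^4}/\eta$, which tends to zero. This proves (ii). ∎

## IV. Application to Hyperbolic Systems with Mismatched Speeds

### A. Synchronization over a logarithmic horizon

The next result follows from the functional of [1] by a standard input-to-state stability argument; compare [15]. Its proof is in the Appendix. A state is *compatible* if it satisfies the closed-loop boundary condition.

**Proposition 3.** *Let $(L,K)$ be certified. There are $\kappa,\gamma>0$ with the following properties.*

*(i) If $\mathbf x$ is a strong solution of (1)–(2) with $\tau=\mathbf 1$, with a term $f$ added to the PDE and a term $b$ added to the boundary condition, then*

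$$
d(t)\le\kappa e^{-\gamma t}d(0)+\kappa\operatorname*{ess\,sup}_{s\le t}\big(\|f(s)\|+|b(s)|\big).
$$

*(ii) For each compatible initial state in $\mathcal H_1$, there are $C,\omega>0$ such that, whenever $|\tau-\mathbf 1|_\infty\le\varepsilon\le\frac12$, the solution of (1)–(2) satisfies*

$$
d(t)\le\kappa e^{-\gamma t}d(0)+C\varepsilon e^{\omega t}.
$$

**Remark 1.** By (i), a mismatch of size $\varepsilon$ in $H,B,K,E,Q$ causes an asymptotic error $O(\varepsilon)$ along strong solutions with a common pointwise bound. A time-scale mismatch corresponds to $f_i=(1-\tau_i)\partial_tx_i$. For linear agents, $\partial_t\mathbf x$ is itself a solution. The error is then again $O(\varepsilon)$ for the data in (ii), provided the network semigroups are uniformly bounded.

### B. A lower bound for every static gain

Consider the agent with state $x_i=(p_i,q_i)$ and

$$
S=I_2,\quad E=\begin{bmatrix}0\\-1\end{bmatrix},\quad B=Q^\top=\begin{bmatrix}1\\0\end{bmatrix},\quad H=\begin{bmatrix}-D&2D\\0&0\end{bmatrix},\quad h(z)=\frac{z+T(z)}2.\tag{11}
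$$

The slopes of $h$ lie in $[0,1]$. We may thus take $G_{12}=1$ and $G_{22}=-2$, as in the example of [1].

Along characteristics, $p_i$ is constant and $dq_i/d\chi=h(p_i)$. Since $q_i(t,0)=0$, the relation $q_i=\chi h(p_i)$ is invariant, and every solution satisfies it after one transit. We therefore use initial states

$$
x_i(0,\chi)=\big(\phi_i(\chi),\ \chi h(\phi_i(\chi))\big),\qquad\phi\in\mathcal C^r.\tag{12}
$$

They are compatible for every $L$ and $K$, and are of class $C^r$ when $|\phi|_\infty<\frac12$.

Put $v_i(t)=p_i(t,0)$ and $K=[K_1\ K_2]$. The network becomes (6) with $w=0$ and

$$
M=(K_1+K_2/2)L,\qquad N=DI_n+(K_2/2)L.\tag{13}
$$

Moreover, $Z_i(t,\chi)$ equals $p_i(t,\chi)$ in the state case and $p_i(t+\chi,1)$ in the output case.

**Lemma 2.** *If $(L,K)$ is synchronizing for (11), then (13) is admissible and $|M|<1$.*

*Proof.* The points $z=0$ and $z=D/(D+1)$ solve $z=DT(z)$. They are interior to laps on which $T$ has slope $+1$ and $-1$, respectively.

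Let $\xi\perp\mathbf 1$ be a unit eigenvector of $L$, and write $(M\pm N)\xi=\alpha\xi$, with the sign corresponding to $z$. Take $\tau=\mathbf 1$ and start from $p_i\equiv z+a\xi_i$, $q_i=\chi h(p_i)$. For a given integer $k$ and small enough $a>0$, the solution stays in the same lap up to time $k$, and $p_i(k,\cdot)=z+a\alpha^k\xi_i$.

Since $d(0)\le\sqrt2a$, estimate (3) gives $|\alpha|^k\le\sqrt2\kappa e^{-\gamma k}$ for all $k$. Hence $|\alpha|<1$, and

$$
N\pm M=\frac Dn\mathbf 1\mathbf 1^\top+\Delta_\pm,
$$

where $\Delta_\pm$ are symmetric, $\Delta_\pm\mathbf 1=0$, and $|\Delta_\pm|<1$. It follows that $|M|<1$, $|N|=D$, and $N_{ii}\pm M_{ii}\ge D/n-1$. ∎

**Theorem 1.** *Let $n\ge2$, $D>3n$, and $r\ge1$. Consider (1)–(2) with the agent (11) and initial states (12).*

*(i) If $(\overline\lambda-\underline\lambda)/(\overline\lambda+\underline\lambda)\le1/(5D)$, then $K=-2B^\top H/(\underline\lambda+\overline\lambda)$ gives a certified pair.*

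*(ii) For each synchronizing pair and each $\phi$, the solution is bounded uniformly in $t$, $\chi$, and $\tau$.*

*(iii) For a prevalent set of $\phi\in\mathcal C^r$, there is $t_0(\phi)$ with the following property. For every synchronizing pair, every $\eta\in(0,1)$, every $\tau\in\mathcal T_\eta$, and all $i\ne j$,*

$$
\|p_i(t)-p_j(t)\|\ge c_*,\qquad\int_t^{t+1}|p_i(s,1)-p_j(s,1)|^2ds\ge c_*^2\tag{14}
$$

*for all $t\ge\max\{t_0(\phi),\ \beta^{-1}\log(1/\eta)\}$. Here $c_*=(D-3n)/(4n)$, and $\beta$ is as in Proposition 2.*

*Proof. (i)* For $R=\operatorname{diag}(R_p,R_q)$ and $\theta=1$, a Schur complement reduces (5) to

$$
\frac{e^{\mu\chi}}{\mu R_p}+\frac{e^{-\mu\chi}R_q}\mu<2,\qquad\chi\in\{0,1\}.\tag{15}
$$

This holds with $\mu=1$, $R_p=2$, and $R_q=1$. At the extreme eigenvalues, $H+\lambda BK=\pm\delta H$ with $0\le\delta D\le\frac15$. By the Cauchy–Schwarz inequality,

$$
2\delta^2D^2(2q-p)^2\le\tfrac9{25}(2p^2+q^2)\le e^{-1}(2p^2+q^2),
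$$

which is (4).

*(ii)* Let $f(t)=0$ for $t<0$, and $f(t)=NT(y(t))+M\tilde y(t)$ for $t\ge0$. Here $\tilde y_j(t)=y_j(t)$ if $t<\tau_j$, and $\tilde y_j(t)=0$ otherwise. The function $f$ is bounded independently of $\tau$. For $t\ge0$, substitution in (6) gives

$$
v(t)=\sum_{k\in\mathbb Z^n_{\ge0}}A_kf(t-k\cdot\tau),
$$

where $A_k$ is the coefficient of $z_1^{k_1}\cdots z_n^{k_n}$ in $(M\operatorname{diag}z)^{k_1+\dots+k_n}$. Cauchy's formula on the unit torus yields $|A_k|\le|M|^{k_1+\dots+k_n}$. By Lemma 2, $|v(t)|\le(1-|M|)^{-n}\sup|f|$.

*(iii)* Apply Proposition 2(i) to each $g_{ij}$, in both the state and the output case. If $t\ge\beta^{-1}\log(1/\eta)$, then $(t,\tau,M,N)\in\mathcal P_{\lceil t\rceil}$ by Lemma 2. The strict inequality (8) gives (14). ∎

**Corollary 1.** *Let $(L,K)$ be certified for (11). Let $\phi$ be as in Theorem 1(iii), with $\kappa d(0)<c_*/4$ for the constant $\kappa$ of Proposition 3. Let $t_*$ be the first time at which $d(t)\ge c_*/2$. For small $\varepsilon$, and all $\tau$ in the cube $|\tau-\mathbf 1|_\infty\le\varepsilon$ except a fraction $O(\varepsilon)$,*

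$$
\omega^{-1}\log(1/\varepsilon)-C\le t_*\le2\beta^{-1}\log(1/\varepsilon).
$$

*Proof.* The first inequality follows from Proposition 3(ii). For the second, take $\eta=\varepsilon^2$ in Theorem 1(iii) and use $d(t)\ge\|p_1(t)-p_2(t)\|/\sqrt2$. ∎

Such profiles $\phi$ exist because prevalent sets are dense.

**Remark 2.** Condition (4) tests $H+\lambda BK$ at Laplacian eigenvalues. With incommensurate speeds, the reaction of the neighbors never returns to the characteristic that caused it. Recursion (10) is therefore governed by $H+\ell_{ii}BK$, in which the degree replaces the eigenvalue. For (11), every synchronizing gain makes this recursion expanding.

**Remark 3.** For large $D/n$, coupling has almost no effect on the disagreement between the signals $Hx_i(t,1)=(DT(y_i(t)),0)$. Suppose $V\le1$. If $z$ has a density of variation at most $V$, summing over laps shows that the density of $T(z)$ lies in $[1-V,1+V]$ on $[-\frac12,\frac12]$. Apply Proposition 2(i) to $\pm(T(z_i)-T(z_j))^2$. For prevalent $\phi$, $\tau\in\mathcal T_\eta$, and $i\ne j$, all limit points of

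$$
\frac6{D^2}\int_t^{t+1}|Hx_i(s,1)-Hx_j(s,1)|^2ds
$$

lie in $[(1-V)^2,(1+V)^2]$. This holds for every synchronizing pair. It also holds for $K=0$, since $(0,DI_n)$ is admissible.

### C. Dynamic couplings

Heterogeneous networks are often synchronized by dynamic controllers. We therefore replace (2) by a finite-dimensional compensator

$$
\dot x^c_i=A_cx_i^c+B_c\sum_j\ell_{ij}x_j(t,1),\qquad u_i=C_cx_i^c+K\sum_j\ell_{ij}x_j(t,1),\tag{16}
$$

with $x_i^c(0)=0$. We call this coupling synchronizing if (3) holds for $\tau=\mathbf 1$.

**Theorem 2.** *Consider the agent (11) with $D>3n$, and fix $\tau\in\mathcal T_\eta$. For a prevalent set of $\phi\in\mathcal C^0$ and every synchronizing coupling (16), the solution from (12) satisfies (14) for all $i\ne j$ and all sufficiently large integers $t$.*

*Proof.* The network is (6), (13) with $w_i=C_cx_i^c$. To see that $(M,N)$ is admissible, repeat the proof of Lemma 2 with $p_i(0,\chi)=z+a\xi_i\sin(\Omega\chi)$.

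On a fixed horizon $[0,k]$, and for $a$ small independently of $\Omega$, the solution stays in one lap. Its deviation from $z\mathbf 1$ is then the static response plus a term bounded at time $t$ by $C\sup_{s\le t}|w(s)|$. As $\Omega\to\infty$, the static response is bounded and tends weakly to zero. Its contribution to $x^c$ therefore tends to zero uniformly. By Gronwall's inequality, $w\to0$ uniformly on $[0,k]$. In the limit, (3) again gives $|\alpha|^k\le\sqrt2\kappa e^{-\gamma k}$, and admissibility follows.

In the mismatched network, $w$ and $\dot w$ grow at most exponentially, by induction over steps of length $\frac12$. Thus $(M,N,w)\in\mathcal Q_t$ for large $t$. Proposition 2(ii) and (8) give the result. ∎

### D. Arbitrary graphs

The proof of Lemma 2 gives $|D+K_2\lambda/2|<1$ at every nonzero eigenvalue. Hence (11) can be synchronized only if $\overline\lambda/\underline\lambda<(D+1)/(D-1)$, that is, on nearly complete graphs. A larger agent removes this restriction, and a mismatch in one entry of $S$ then suffices.

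**Theorem 3.** *Let $L$ be the Laplacian of any connected undirected graph, and let $r\ge1$. There are an agent and a gain $K$, with $(L,K)$ certified, such that the following holds.*

*In the network of identical agents, divide the last diagonal entry of $S$ by $\tau_i\in[\frac12,\frac32]$ in agent $i$, and change nothing else. There is a family of compatible initial states, continuous in $\tau$ and uniformly as small as desired in the $C^r$ norm, whose solutions are uniformly bounded and satisfy, for almost every $\tau$,*

$$
\liminf_{t\to\infty}\|x_i(t)-x_j(t)\|\ge\tfrac14\qquad\text{for all }i\ne j.
$$

*Proof. Step 1: The agent.* Let $D=4n$ and $J\ge2$. Keep the PDEs for $(p,q)$ from (11). Add pure transport channels $\zeta_1,\dots,\zeta_J$, where $\zeta_J$ has speed $2$ and the others have speed $4(J-1)$. With $J$ inputs, impose

$$
\begin{aligned}
p(t,0)&=\zeta_J(t,1),\qquad q(t,0)=0,\\
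\zeta_1(t,0)&=D(2q-p)(t,1)+u^1,\\
\zeta_c(t,0)&=\zeta_{c-1}(t,1)+u^c,\qquad2\le c\le J.
\end{aligned}
$$

These relations define $H$ and $B$. Take $K=-B^\top H/\overline\lambda$. Then $H+\lambda BK$ is obtained by multiplying the $\zeta$ rows of $H$ by $1-\lambda/\overline\lambda$.

Choose $\mu>0$ with $1-\underline\lambda/\overline\lambda\le e^{-\mu}$, and set

$$
\theta=1,\qquad R_p=2e^\mu/\mu,\qquad R_q=\mu,\qquad R_{\zeta_c}=e^{(c-J+1)\mu}R_p.
$$

Condition (5) again reduces to (15), which holds. In (4), the $\zeta$ terms are controlled by $R_p=e^{-\mu}R_{\zeta_J}$ and $e^{-2\mu}R_{\zeta_c}=e^{-\mu}R_{\zeta_{c-1}}$. It remains to require

$$
e^{-\mu}R_{\zeta_1}D^2(2q-p)^2\le R_pp^2+R_qq^2 .
$$

This holds for large $J$, because $R_{\zeta_1}\to0$.

*Step 2: The mismatch.* Let $v_i$ be the inflow of $\zeta_J$ in agent $i$, and let $W=I_n-L/\overline\lambda$. Following a signal once around the loop gives (6) with

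$$
w=0,\qquad M=0,\qquad N=DW^J,
$$

and delays $\tau_i'=\frac54+\frac{\tau_i}2\in[\frac32,2]$. Since $\frac1n\mathbf 1\mathbf 1^\top\preceq W^J\preceq I_n$, this pair is admissible. Solutions are uniformly bounded because $M=0$.

Choose a small $\phi$ for which Proposition 2(i) holds for every $g_{ij}$. Take the initial state obtained by feeding the history $v_i(-\tau_i'\chi)=\phi_i(\chi)$ through $\zeta_J,(p,q),\zeta_1,\dots,\zeta_{J-1}$. It is compatible because $\phi$ vanishes at both ends. Since $h(z)=z$ near zero, this state is linear in $\phi$, and it has the stated regularity and size.

For almost every $\tau$, the vector $\tau'$ lies in some $\mathcal T_\eta$. Finally, $p_i(t,\chi)=y_i(t+\frac54-\chi)$. The output case of Proposition 2(i) and (8) give the claim, since $c_*=\frac14$. ∎

## V. Example

Take two agents (11) with $D=10$, joined by an edge of unit weight, and let $K=[5\ \ {-10}]$. Then $H+2BK=0$. The pair is certified with $R=\operatorname{diag}(2,1)$ and $\mu=\theta=1$, and identical agents agree exactly for $t\ge1$.

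Now let $\tau=(1,\ 1+10^{-k}\sqrt2)$, with any integer $k\ge1$. By Liouville's inequality for quadratic irrationals, $\tau$ lies in some $\mathcal T_\eta$. The two agents still receive the same inflow,

$$
v_1(t)=v_2(t)=5T(v_1(t-\tau_1))+5T(v_2(t-\tau_2)),
$$

so $|p_i|\le5$ after one transit. Yet Theorem 1 gives a prevalent set of $C^r$ profiles for which, whatever $k$ is, $\|p_1(t)-p_2(t)\|\ge\frac12$ at all large times. For the same profiles, no other synchronizing gain brings the error below $\frac12$ asymptotically.

## VI. Conclusion

Under a time-scale mismatch $\varepsilon$, the conditions of [1] guarantee approximate synchronization of compatible $\mathcal H_1$ data for a time of order $\log(1/\varepsilon)$, and in general for no longer. Boundedness of solutions and a better static gain do not repair this. An all-time extension needs a further assumption, such as a uniform bound on $\|\partial_t\mathbf x\|$.

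Our agents depend on the network size, use a piecewise affine nonlinearity, and have two components with a common speed. Smooth nonlinearities, strictly hyperbolic agents, rationally dependent time scales, and dynamic couplings with differentiable profiles are not covered.

## Appendix

*Proof of Lemma 1.* For a lap $I$, let $F_I$ be the affine extension of $F|_I$, and let $\rho_I$ equal $\rho$ on the interior of $I$ and zero elsewhere. The density of $F(z)$ is $\sum_I|F_I'|^{-1}\rho_I\circ F_I^{-1}$. Its variation is at most $\sigma^{-1}\sum_I\operatorname{Var}\rho_I$.

The two one-sided values of $\rho$ at the ends of $I$ sum to at most $\operatorname{Var}_I\rho+2\inf_I\rho$. Since $I$ has length one,

$$
\operatorname{Var}\rho_I\le2\operatorname{Var}_I\rho+2\int_I\rho .
$$

Summing over $I$ proves the lemma. ∎

*Proof of Proposition 3. (i)* Decrease $\mu$ slightly, so that (5) still holds and (4) is strict. By convexity, they then hold for all $\chi\in[0,1]$ and all $\lambda\in[\underline\lambda,\overline\lambda]$. The functional

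$$
U=\frac1n\sum_{i<j}\int_0^1e^{-\mu\chi}(x_i-x_j)^\top S^{-1}R\,(x_i-x_j)\,d\chi
$$

is equivalent to $d^2$. Differentiate it, integrate by parts, and add $\theta$ times the cone inequality for each pair. By (5) and Young's inequality, the interior terms are at most $-2\gamma U+C\|f\|^2$ for some $\gamma>0$.

In an orthonormal eigenbasis of $L$, the boundary terms are a sum, over the nonzero eigenvalues, of expressions

$$
\big|R^{1/2}\big((H+\lambda BK)z_\lambda+b_\lambda\big)\big|^2-e^{-\mu}|R^{1/2}z_\lambda|^2 ,
$$

where $z_\lambda$ and $b_\lambda$ are the corresponding components of $\mathbf x(t,1)$ and $b$. Since (4) is strict, their sum is at most $C|b|^2$. Hence $\dot U\le-2\gamma U+C(\|f\|^2+|b|^2)$, which gives (i).

*(ii)* Solutions from compatible $\mathcal H_1$ states are strong [1, Proposition 1]. Choose $\nu\ge0$ with $e^\nu\ge|I_n\otimes H+L\otimes BK|^2$. For the difference $\mathbf z$ of two such solutions, consider

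$$
\sum_i\tau_i\int_0^1e^{\nu\chi}z_i^\top S^{-1}z_i\,d\chi .
$$

The boundary terms in its derivative are nonpositive, and $h$ is Lipschitz. Therefore $\|\mathbf z(t)\|\le Ce^{\omega t}\|\mathbf z(0)\|$, uniformly in $\tau$.

The time-independent function $\mathbf x(0)$ satisfies the boundary condition and solves the PDE up to a fixed $\mathcal L_2$ term. The same computation thus gives $\|\mathbf x(s)-\mathbf x(0)\|\le Cs$ for $s\le1$. Comparing $\mathbf x$ with its time shifts yields $\|\partial_t\mathbf x(t)\|\le Ce^{\omega t}$. Now apply (i) with $f_i=(1-\tau_i)\partial_tx_i$ and $b=0$. ∎
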